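\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\title{To Each Their Own Confounders: Treatment Effect Estimation when Confounding Is Sparse Only at the Individual Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpretable causal forests try to tell treatment effect heterogeneity from confounding bias without estimating the propensity function. We ask when this is possible, and study a condition that counts confounders per individual. Each individual's outcomes depend on a latent set of features, drawn independently of the features and the treatment. The individual's confounders are the members of this set that are consulted to generate the treatment and the remaining features. Every feature may then be a confounder for somebody, and neither the propensity nor the outcome regression need be estimable.

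For $N$ observations of $d$ binary features, with bounded outcomes and positivity, we prove three results. First, if the number of confounders per individual is bounded, the average effect can be estimated at a polynomial rate in $N/\log d$, under arbitrary heterogeneity. If only its mean is bounded, by $s\geq1$, the minimax rate is $\min(1,s/\log N)$ for $2\log_2N+1\leq d\leq e^{\sqrt N}$. The estimator uses weights that balance functions built from the weights themselves, and it requires exhaustive search. Second, suppose that the features are independent, non-degenerate and consulted non-adaptively, and that the numbers of individual confounders and of effect modifiers are bounded. Then the minimax rate for the conditional effect is $(\log d/N)^{1/3}$ for $N^2\leq d\leq e^N$. Smaller heterogeneity cannot in general be told from bias, even with one confounder per individual. Third, in this model the population difference in means can retain a bias of order $(\log N)^{-1/2}$ in every forest of trees with at most $N$ leaves, whatever the splitting criterion.
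\end{abstract}

\emph{Keywords:} causal inference, confounding, covariate balancing, decision trees, heterogeneous treatment effects, minimax rates

\section{Introduction}

In an observational study, the difference between treated and untreated outcomes can vary across subgroups for two reasons. The treatment may work differently in these subgroups, or the comparison may be confounded differently. \citet{ihlo2026} propose the interpretable causal forest (IntCF) to separate the two. It scores every split once for heterogeneity and once for the change that the split makes to the estimated average effect, and it never estimates the full propensity function.

The idea behind this proposal is that confounding involves only what the treatment and outcome mechanisms have in common. This common part can be simple even when both mechanisms are too complex to learn. The analysis of \citet{ihlo2026} treats one covariate at the population level, and leaves open what happens with finite samples and many simultaneous confounders.

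Their simulations suggest a way to measure the common part. In their change point model, the propensity is an average of one-split trees, one for each confounder. Such a treatment can be generated by letting every individual pick one tree at random. The population then has many confounders, but \emph{each individual has only one}. We take this observation as a definition. Informally, an individual's confounders are the features that enter both that individual's treatment decision and that individual's outcomes. We write $S$ for their number. Definition~\ref{def:main} gives the precise notion, which also covers dependent features. It requires the set of features relevant to an individual's outcomes to be independent of the feature values and of the treatment.

Throughout, the features are binary, the outcomes are bounded, and positivity holds. Our results are the following.
\begin{enumerate}
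\item For every $k$, there is an estimator of the average treatment effect whose error is at most of order
\[
 \left(\frac{4^k\log d}{N}\right)^{1/10}+\Prob(S>k)
\]
(Theorem~\ref{thm:general}). It needs no model for the propensity, the outcomes or the heterogeneity, and it extends to subgroup effects. Under the condition $\E S\leq s$, it is minimax optimal in a wide range of dimensions. In that range, uniformly consistent estimation is possible if and only if $s=o(\log N)$ (Theorem~\ref{thm:average}).
\item For independent, non-degenerate features that are consulted non-adaptively, with $S$ bounded and a bounded number of effect modifiers, the minimax rate for the conditional effect is $(\log d/N)^{1/3}$ when $N^2\leq d\leq e^N$ (Theorem~\ref{thm:cube}). This is also the smallest order of heterogeneity that can be told from bias in this model.
\item Changing the splitting criterion of a causal forest cannot give these polynomial rates. With $S=1$ and no treatment effect, the population leaf contrasts of all trees with at most $N$ leaves can have an average bias of order $(\log N)^{-1/2}$, always of the same sign (Proposition~\ref{prop:trees}).
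\end{enumerate}

\subsection{Previous Methods for High-dimensional Confounding}

Double selection \citep{belloni2014} and double machine learning \citep{chernozhukov2018} rely on estimates of the propensity and of the outcome regression. Later work weakens the conditions on one of these two functions \citep{bradic2019,liu2023}. \citet{athey2018} need only a sparse linear outcome model, and \citet{wang2020} need only a sparse logistic propensity. These results give root-$N$ rates, but at least one of the two functions must be estimable. Without any structure, uniformly consistent estimation is impossible \citep{robins1997}. We are not aware of earlier rates under a condition that allows both functions to be inestimable while every feature is a confounder.

Confounder selection looks for one small adjustment set for the whole population; see \citet{guo2022} for a review. In our model, no such set need exist. Individual response functions \citep{balke1994} and context-specific independences \citep{tikka2019} also let the causal structure vary across individuals. They have been used to study identification, whereas our concern is sample size.

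Causal trees and forests go back to \citet{athey2016} and \citet{wager2018}. Limits of tree estimators were proved by \citet{tan2022} for additive regression and by \citet{cattaneo2025} for randomized experiments. Proposition~\ref{prop:trees} is a counterpart of the former result for confounding bias. The method closest to our general estimator is the balance-guided forest of \citet{yi2026}, which grows trees against the imbalance left by the current weights. Its guarantees concern additive outcomes and a fixed number of uniform features.

Our general estimator is a boosting procedure of the kind used for regularity lemmas and multiaccuracy \citep{trevisan2009,hebert2018} and for Riesz regression \citep{lee2025}. Its tests evaluate the current fit at modified inputs, as in the oracle-access version of outcome indistinguishability \citep{dwork2021}. The new step is Lemma~\ref{lem:self}, which shows that a small family of such tests controls the bias for outcomes that cannot be learned. The new step behind the cube-root rate is Lemma~\ref{lem:twothirds}, together with a matching construction.

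\subsection{Individual versus Population Confounders: an Illustrative Example}\label{sec:example}

Arrange $K^2$ independent fair binary features in a $K\times K$ table. Each patient sees one of $K$ physicians at random, and physician $a$ decides on the treatment by looking at row $a$. Independently, each patient has one of $K$ disease subtypes, and the outcomes under subtype $b$ depend on column $b$. Neither the physician nor the subtype is recorded, and all rules are arbitrary.

In the population, each of the $K^2$ features is a common cause of treatment and outcome. If $K\gg\log N$, the rules cannot be learned and the table cannot be used for stratification. Yet every patient has exactly one confounder, because a row meets a column in one cell.

The example also explains the cube root. Suppose that the treatment has no effect and that each rule is a smoothed majority vote. A single feature then has a correlation of order $K^{-3/2}$ with the treatment, and likewise with the outcome. The total bias is of order $K^2\cdot K^{-3}=1/K$. If the table is hidden among $d$ features, it goes unnoticed once $K^{-3/2}$ falls below $\sqrt{\log d/N}$. At that point the bias is of order $(\log d/N)^{1/3}$. Theorem~\ref{thm:cube} makes this calculation rigorous and shows that it describes the worst case in its class.

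\subsection{Outline of Paper}

Section~\ref{sec:prelim} defines individual confounders. Section~\ref{sec:algorithm} derives the general estimator. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Data and Potential Outcomes Model}

Let $T\in\{0,1\}$ be the treatment, $X\in\{0,1\}^d$ the feature vector, and $Y^0,Y^1$ the potential outcomes. The data are $N$ independent copies of $(T,X,Y)$, where $Y=Y^T$ and $N,d\geq2$. We write
\[
 p(x):=\Prob(T=1\mid X=x),\qquad \tau(x):=\E[Y^1-Y^0\mid X=x].
\]
For a known $\eta\in(0,1/2)$, we always assume:
\begin{enumerate}
\item[A1] The potential outcomes lie in $[0,1]$.
\item[A2] The propensity satisfies $\eta\leq p(X)\leq1-\eta$ almost surely.
\end{enumerate}
Put $\kappa:=1-2\eta$ and $[d]:=\{1,\dotsc,d\}$. For $b\subseteq[d]$, the corresponding subvector of $x$ is $x_b$.

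A \emph{node} of depth $k$ is a set $R\subseteq\{0,1\}^d$ obtained by fixing $k$ features. Its treatment effect is $\tau(R):=\E[Y^1-Y^0\mid X\in R]$. For the root, this is the average treatment effect $\theta:=\E[Y^1-Y^0]$. The true heterogeneity of a split is the difference between the effects of its two children.

\subsection{Decision Trees and Individual Confounders}

For $b\subseteq[d]$, a \emph{$b$-tree} is a decision tree $F$ that splits only on features in $b$, and whose leaves each hold a treatment value and values for all features outside $b$. If $x$ reaches a leaf holding $(t,u)$, we write
\[
 F[x]:=\bigl(t,(x_b,u)\bigr)\in\{0,1\}\times\{0,1\}^d .
\]
Thus $F$ keeps the features in $b$ and supplies everything else. In particular, $F[x]$ depends only on $x_b$.

\begin{definition}\label{def:main}
A \emph{description} of the law of $(T,X,Y^0,Y^1)$ is a realization of this law together with a random set $B\subseteq[d]$ and a random $B$-tree $F$ such that
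\begin{enumerate}
\item[D1] $(T,X)=F[X]$;
\item[D2] given $B$, the tree $F$ is independent of $(X_B,Y^0,Y^1)$;
\item[D3] $B$ is independent of $(T,X)$.
\end{enumerate}
The \emph{individual confounders} are the features on the path of $X$ through $F$. Their number is denoted by $S$.
\end{definition}

We assume, without loss of generality, that no feature occurs twice on a path. Neither $B$ nor $F$ is observed, and our bounds hold for every description of the law.

Conditions D1--D3 imply that $T$ is independent of $(Y^0,Y^1)$ given $X$. Conversely, every law with this property has a description with $B=[d]$ and $S\leq d$. So the only restriction beyond unconfoundedness is that $S$ be small.

\begin{example}\label{ex:independent}
Let the features be independent, and let $\xi$ and $\zeta$ be noise variables, independent of each other and of $X$. Suppose that $T$ is the output of a decision tree of any depth that is determined by $\xi$. Suppose that $(Y^0,Y^1)$ is any function of $\zeta$ and $X_B$, where $B$ is determined by $\zeta$. Inserting the values $X_{B^c}$ into the treatment tree, and storing them in its leaves, gives a description. The individual confounders are the features on the individual's treatment path that also lie in $B$.
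\end{example}

\begin{example}\label{ex:classical}
Suppose that the features divide into confounders $J$, instruments $I$ and prognostic features $Q$, so that $(T,X_I)$ is independent of $(Y^0,Y^1,X_Q)$ given $X_J$. Apart from this, they may be arbitrarily dependent. Take $B=J\cup Q$, let $F$ split on all of $J$, and fill each leaf with a draw from the corresponding conditional law of $(T,X_I)$. Then $S=|J|$. This is the classical case in which everybody has the same confounders.
\end{example}

Even $S=0$ allows the propensity to be an arbitrary function of half of the features and the outcomes to be arbitrary functions of the other half. For uniform features and $2^{d/2}\gg N$, most arguments of these functions never occur in the sample, so none of them can be estimated.

\section{Self-balancing Weights}\label{sec:algorithm}

\subsection{Testing the Weights against Themselves}

Fix a node $R$ and a weight function $w:\{0,1\}^d\to[1,1/\eta]$. Its \emph{imbalance} is
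\[
 \iota_w(t,x):=\ind_R(x)\bigl(1-t\,w(x)\bigr),\qquad |\iota_w|\leq1/\eta .
\]
If the treated outcomes in $R$ are weighted by $w$, the resulting error is
\begin{equation}\label{eq:bias}
 \mathrm{Bias}(w):=\E[\ind_R(X)Y^1]-\E[\ind_R(X)Tw(X)Y]=\E[\iota_w(T,X)Y^1].
\end{equation}
We cannot make this small by learning $1/p$. Nor can we balance all possible outcome functions, because there are too many of them.

However, for $B=b$, the outcome interacts with the imbalance only through $\E[\iota_w(T,X)\mid X_b]$. By Definition~\ref{def:main}, this conditional expectation is an average of functions $x\mapsto\iota_w(F[x])$. Each of these is made from a tree and from $w$ itself. If the trees are shallow and $w$ uses few features, there are few such functions, however complex the true mechanisms are.

For integers $k\geq0$ and $M\geq1$, let $\cH(w)$ be the set of all \emph{tests}
\begin{equation}\label{eq:tests}
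 h(x)=\sgn\left(\sum_{l=1}^M\iota_w(F_l[x])\right),
\end{equation}
where $b$ is any subset of $[d]$ and $F_1,\dotsc,F_M$ are $b$-trees of depth at most $k$.

\begin{lemma}\label{lem:self}
For every description and every weight function $w$,
\[
 |\mathrm{Bias}(w)|\leq\max_{h\in\cH(w)}\E[\iota_w(T,X)h(X)]+\frac{2}{\eta\sqrt M}+\frac4\eta\,\Prob(S>k).
\]
\end{lemma}

\begin{lemma}\label{lem:count}
Suppose that $w$ and $\ind_R$ depend only on a set $V$ of $v$ features. Then each test depends on at most $M2^k$ features outside $V$, and
\[
 \log|\cH(w)|\leq v+M2^k(\log d+v+1).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:algorithm}. Each update of $w$ changes the family of tests. Lemma~\ref{lem:count} shows that the family grows slowly enough for this to be affordable.

\subsection{Summary of Algorithm}\label{sec:summary}

The inputs are $k$, $\eta$ and a node $R$ of depth at most $k$. Put
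\[
 M:=\left\lfloor\left(\frac{N}{4^k\log d}\right)^{1/5}\right\rfloor .
\]
If $M<2$, return $0$. Otherwise proceed as follows.
\begin{enumerate}
\item Form $M$ disjoint training batches of size $n:=\lfloor N/(2M)\rfloor$. The remaining observations are the validation set.
\item Start from $w_1\equiv1$. For $i=1,\dotsc,M$:
\begin{enumerate}
\item Choose $h_i\in\cH(w_i)$ to maximize the mean of $\iota_{w_i}(T,X)h(X)$ over batch $i$.
\item Let $w_{i+1}$ be $w_i+h_i/\sqrt M$, clipped to $[1,1/\eta]$.
\end{enumerate}
\item Put $\bar w^1:=M^{-1}\sum_{i=1}^Mw_i$. Obtain $\bar w^0$ in the same way with $1-T$ in place of $T$.
\item Average $\bigl(T\bar w^1(X)-(1-T)\bar w^0(X)\bigr)Y$ over the validation observations in $R$, and clip the result to $[-1,1]$. Return this value as $\hat\tau(R)$, or return $0$ if there are no such observations.
\end{enumerate}
The outcomes enter only in the last step. The same weights therefore serve every outcome for which $S$ is small.

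\section{Minimax Analysis under Individual Sparsity}\label{sec:theory}

Section~\ref{sec:general} allows dependent features and arbitrary heterogeneity. Sections~\ref{sec:decomposition} and~\ref{sec:identify} find the exact rate for independent features and few effect modifiers. Section~\ref{sec:trees} compares these rates with what splitting alone can achieve.

\subsection{Average Effects under Arbitrary Heterogeneity}\label{sec:general}

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that the following holds under A1 and A2. For every description, every integer $k\geq0$ and every node $R$ of depth at most $k$ and positive probability, the estimator of Section~\ref{sec:summary} satisfies
\[
 \Prob(X\in R)\;\E|\hat\tau(R)-\tau(R)|\leq\frac C\eta\left[\left(\frac{4^k\log d}{N}\right)^{1/10}+\Prob(S>k)\right].
\]
\end{theorem}

See Appendix~\ref{app:general} for the proof. If $S$ is bounded, the rate is polynomial, its exponent does not depend on the bound, and consistency requires only $\log d=o(N)$.

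\begin{remark}
The theorem applies to each node of depth at most $k$ in a tree grown on independent data, for instance by IntCF. Applied to the two children of a split, it estimates the true heterogeneity of that split. Unlike the backward predictions of \citet{ihlo2026}, this does not require the leaves of the tree to be unconfounded.
\end{remark}

Let $\cP^{\mathrm{av}}_s$ be the set of laws that satisfy A1 and A2 and have a description with $\E S\leq s$.

\begin{theorem}\label{thm:average}
Let $s\geq1$ and $2\log_2N+1\leq d\leq e^{\sqrt N}$. There are constants $c,C>0$, depending only on $\eta$, such that
\[
 c\min\left(1,\frac{s}{\log N}\right)\leq\inf_{\hat\theta}\sup_{\cP^{\mathrm{av}}_s}\E|\hat\theta-\theta|\leq C\min\left(1,\frac{s}{\log N}\right).
\]
The upper bound is attained for all $s$ at once by the estimator of Section~\ref{sec:summary} with $k=\lfloor\frac18\log_2N\rfloor$.
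\end{theorem}

This is also proved in Appendix~\ref{app:general}. The lower bound uses only $\lceil2\log_2N\rceil$ known, independent features and a constant effect. Within $\cP^{\mathrm{av}}_s$, further features, dependence and heterogeneity thus cost at most a constant factor.

\subsection{Decomposition of the Bias for Independent Features}\label{sec:decomposition}

We now consider a special case of Example~\ref{ex:independent}.
\begin{enumerate}
\item[A3] The features are independent, with unknown probabilities $\pi_j:=\Prob(X_j=1)\in[\eta,1-\eta]$.
\item[A4] We have $T=f_\xi(X)$ and $Y^t=g^t_\zeta(X)$, where $X$, $\xi$ and $\zeta$ are independent. The function $f_\xi$ depends only on a set $A_\xi$ of features, and $g^0_\zeta,g^1_\zeta$ depend only on a set $B_\zeta$.
\end{enumerate}
A treatment tree that splits on all of $A_\xi$ gives a description with $S=|A_\xi\cap B_\zeta|$. We use this value of $S$ from now on.

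Put $\sigma_j^2:=\pi_j(1-\pi_j)$. The functions $\chi_U(x):=\prod_{j\in U}(x_j-\pi_j)/\sigma_j$, for $U\subseteq[d]$, form an orthonormal basis. Define
\[
 p_U:=\E[T\chi_U(X)],\qquad m_U:=\E[Y^0\chi_U(X)].
\]
By Parseval's identity, $\Cov(T,Y^0)=\sum_{U\neq\emptyset}p_Um_U$. The term with $U=\{j\}$ is the part of this covariance that a split on feature $j$ removes. It is the covariance analogue of the signed bias criterion of \citet{ihlo2026}.

In general, one can only say that these terms have a bounded absolute sum, so the bias may consist of very many undetectable pieces. Individual sparsity limits this.

\begin{lemma}\label{lem:twothirds}
Under A1, A3 and A4,
\[
 \sum_{U\subseteq[d]}|p_Um_U|^{2/3}\leq\bigl(\E\,2^S\bigr)^{1/3}.
\]
If $S\leq s$ almost surely, then also $p_Um_U=0$ whenever $|U|>s$.
\end{lemma}

The proof, in Appendix~\ref{app:upper}, begins by bounding a Fourier coefficient in terms of the probability that its features are consulted. That first step is in the spirit of the revealment inequality of \citet{schramm2010}. When $S\leq s$, the lemma shows that all terms of size at most $\epsilon^2$ together contribute at most $(2^s\epsilon^2)^{1/3}$, whatever the dimension.

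\subsection{Distinguishing Heterogeneity from Bias}\label{sec:identify}

Let $\cP_{s,r}$ be the set of laws that satisfy A1--A4 with $S\leq s$ almost surely, and for which $\tau$ depends on at most $r$ unknown features.

\begin{theorem}\label{thm:cube}
Fix integers $s\geq1$ and $r\geq0$, and let $N^2\leq d\leq e^N$. There are constants $c,C>0$, depending only on $s$, $r$ and $\eta$, such that the following hold.
\begin{enumerate}
\item \textbf{(Upper bound)} There is an estimator $\hat\tau$ such that, for every law in $\cP_{s,r}$, with probability at least $1-C/d$,
\[
 \max_x|\hat\tau(x)-\tau(x)|\leq C\left(\frac{\log d}{N}\right)^{1/3}.
\]
Each value $\hat\tau(x)$ can be computed in time polynomial in $N$ and $d$.
\item \textbf{(Lower bound)} There are a number $\rho\geq c(\log d/N)^{1/3}$, a randomized trial in $\cP_{1,0}$ with $\tau\equiv\rho$, and a prior on laws in $\cP_{1,0}$ with $Y^1=Y^0$, with the following property. The total variation distance between the laws of the sample under the trial and under the prior tends to zero as $N\to\infty$, uniformly in $d$. The same statement holds with a randomized trial in $\cP_{1,1}$ for which $\tau(x)=\rho(2x_d-1)$.
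\end{enumerate}
In particular, the minimax rate over $\cP_{s,r}$ is $(\log d/N)^{1/3}$, both for $\theta$ and for $\tau$ in the maximum norm.
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Write $\Delta$ for the bound in Part~1, and declare a feature to be an effect modifier if flipping it can change $\hat\tau$ by more than $2\Delta$. With probability at least $1-C/d$, this rule selects no pure confounder, and it finds every modifier that can change $\tau$ by more than $4\Delta$. Part~2 shows that the order of $\Delta$ cannot be improved. Below it, a trial in which one feature reverses the sign of the effect looks like a study in which the treatment does nothing to anybody.

\begin{remark}
Part~2 rules out root-$N$ estimation already when the effect is constant, the feature distribution is known, and every individual has a single confounder. The exponent agrees with that for a quadratic functional over an $\ell_{4/3}$ ball in the Gaussian sequence model \citep{collier2017}. Here, however, neither $(p_U)$ nor $(m_U)$ needs to lie in such a ball. Only their products are constrained.
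\end{remark}

\subsection{Limits of Splitting Criteria}\label{sec:trees}

For a node $R$, let
\[
 D(R):=\E[Y\mid T=1,X\in R]-\E[Y\mid T=0,X\in R].
\]
This is the expected prediction of an honest difference-in-means leaf, given that the leaf contains validation samples from both arms.

\begin{proposition}\label{prop:trees}
Let $K:=\lceil12\log_2N\rceil\leq d$. There is a law in $\cP_{1,0}$ with $Y^1=Y^0$ such that $D(R)\geq0$ for every node $R$, and every decision tree with at most $N$ leaves satisfies
\[
 \sum_{\text{leaves }R}\Prob(X\in R)\,D(R)\geq\frac{\kappa}{\sqrt{12K}}.
\]
\end{proposition}

See Appendix~\ref{app:trees} for the proof. The bound holds for all trees simultaneously, so it also holds for data-dependent trees and for any average of them. The propensity in this law has the same form as in the change point simulations of \citet{ihlo2026}.

\section{Discussion}\label{sec:discussion}

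\subsection{Summary}

The results support the idea behind IntCF: confounding can be removed without learning the propensity function, and without learning the outcomes either. Under Definition~\ref{def:main}, it is enough that most individuals have few confounders, even if the population has very many. For bounded $\E S$, and for the class $\cP_{s,r}$, we have found the optimal rates in the stated ranges of $d$.

The results also limit what a splitting criterion can do. A tree with $N$ leaves adjusts for only about $\log_2N$ fair binary features per individual, and averaging trees does not add up their corrections. Both of our estimators accumulate corrections over many features, which is how they reach polynomial rates.

\subsection{Limitations and Future Work}

We have not determined the optimal exponent for bounded $S$ with dependent features or arbitrary heterogeneity. For $N^2\leq d\leq e^N$, our bounds place it between $1/10$ and $1/3$. The general estimator searches exhaustively over its tests, so Theorem~\ref{thm:general} concerns sample size and does not provide a practical method. No simulations are reported.

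Condition D3 is a substantive restriction. In Example~\ref{ex:independent}, the treatment mechanism may choose which features to consult in the light of their values, but the set $B$ may not. It would be natural to let both mechanisms be decision trees and to count only the features common to an individual's two paths. Continuous features are another open case, and will need some regularity in the confounders.

\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:algorithm}}\label{app:algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Write $\iota=\iota_w$, and let $\|\cdot\|_1$ be the $L^1$ norm under the law of $X$. For each $b$ with $\Prob(B=b)>0$, put
\[
 g_b(x):=\E\bigl[\iota(F[x])\mid B=b\bigr].
\]
This is a function of $x_b$. By D1 and D2,
\begin{equation}\label{eq:conditional}
 \E\bigl[\iota(T,X)\mid B=b,X_b,Y^1\bigr]=g_b(X).
\end{equation}
By D3, the law of $(T,X)$ given $B=b$ is its unconditional law. Hence \eqref{eq:bias}, \eqref{eq:conditional} and A1 give
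\begin{equation}\label{eq:l1}
 |\mathrm{Bias}(w)|\leq\sum_b\Prob(B=b)\,\|g_b\|_1 .
\end{equation}
For the same reason, every function $h$ of $x_b$ satisfies
\begin{equation}\label{eq:observable}
 \E[g_b(X)h(X)]=\E[\iota(T,X)h(X)].
\end{equation}

Fix $b$. Let $F'$ be $F$ cut off at depth $k$, with all entries of the new leaves set to zero. Put $g'_b(x):=\E[\iota(F'[x])\mid B=b]$. The values $F[x]$ and $F'[x]$ agree unless the path of $x$ through $F$ is longer than $k$. Given $B=b$, the tree $F$ is independent of $X_b$, so
\[
 \|g_b-g'_b\|_1\leq\frac2\eta\,\Prob(S>k\mid B=b).
\]

Next we use Maurey's sampling argument \citep{pisier1981}. Draw $F_1,\dotsc,F_M$ independently from the law of $F'$ given $B=b$, and put $\tilde g(x):=M^{-1}\sum_l\iota(F_l[x])$. For each $x$, this has mean $g'_b(x)$ and variance at most $1/(\eta^2M)$. Some realization therefore satisfies $\|\tilde g-g'_b\|_1\leq1/(\eta\sqrt M)$. Fix it.

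The function $h:=\sgn\tilde g$ lies in $\cH(w)$ and depends only on $x_b$. Pointwise,
\[
 |g_b|\leq\tilde gh+|g_b-\tilde g|\leq g_bh+2|g_b-\tilde g|.
\]
Taking expectations and using \eqref{eq:observable} yields
\[
 \|g_b\|_1\leq\E[\iota(T,X)h(X)]+\frac{2}{\eta\sqrt M}+\frac4\eta\,\Prob(S>k\mid B=b).
\]
Bound the first term by the maximum over $\cH(w)$ and insert the result into \eqref{eq:l1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
A test depends only on the features in $V$ and on the splitting features of its $M$ trees. There are fewer than $M2^k$ of the latter.

For counting, extend each tree to a complete binary tree of depth $k$ by splits whose two children hold the same entries. A test is then determined by three choices. The first is the set $b\cap V$, for which there are $2^v$ possibilities. The second is one of $d$ features at each of fewer than $M2^k$ inner nodes. The third is the pair $(t,u_{V\setminus b})$ at each of $M2^k$ leaves, with at most $2^{v+1}$ possibilities per leaf. Multiplying these numbers gives the bound.
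\end{proof}

\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:average}}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Here $C$ denotes absolute constants. If $M<2$, then $4^k\log d/N>1/32$ and the claim is trivial. So let $M\geq2$. Then $N\geq M^5\log2\geq2M$, and hence $n\geq N/(4M)$.

For fixed functions $w$ and $h$, write $\langle w,h\rangle:=\E[\iota_w(T,X)h(X)]$. When $w$ and $h$ are random, this expectation is over a new observation only.

\emph{The chosen tests have small imbalance on average.} Put
\[
 \Phi(w):=\E\bigl[\ind_R(X)\,p(X)\,\bigl(w(X)-1/p(X)\bigr)^2\bigr].
\]
Then $\Phi\geq0$ and $\Phi(w_1)\leq1/\eta$. By A2, $1/p$ takes values in $[1,1/\eta]$, so clipping does not increase $\Phi$. Expanding the square gives
\[
 \Phi(w_{i+1})\leq\Phi(w_i)-\frac{2}{\sqrt M}\langle w_i,h_i\rangle+\frac1M .
\]
Summing over $i$ shows that, for every realization of the data,
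\begin{equation}\label{eq:potential}
 \frac1M\sum_{i=1}^M\langle w_i,h_i\rangle\leq\frac{1/\eta+1}{2\sqrt M}\leq\frac{1}{\eta\sqrt M}.
\end{equation}

\emph{The chosen tests are nearly the worst ones.} By Lemma~\ref{lem:count} and induction, $w_i$ and $\ind_R$ together depend on at most $k+M^22^k\leq2M^22^k$ features. The same lemma then gives
\[
 \log\bigl(2|\cH(w_i)|\bigr)\leq CM^34^k\log d.
\]
Batch $i$ is independent of $w_i$, and $|\iota_{w_i}h|\leq1/\eta$. Condition on the earlier batches and apply the maximal inequality for finitely many sub-Gaussian means. The expected largest deviation of a batch mean from $\langle w_i,h\rangle$, over $h\in\cH(w_i)$, is at most
\[
 \frac1\eta\sqrt{\frac{2\log(2|\cH(w_i)|)}{n}}\leq\frac C\eta\sqrt{\frac{M^44^k\log d}{N}}\leq\frac{C}{\eta\sqrt M}.
\]
Since $h_i$ maximizes the batch mean,
\begin{equation}\label{eq:erm}
 \E\max_{h\in\cH(w_i)}\langle w_i,h\rangle\leq\E\langle w_i,h_i\rangle+\frac{C}{\eta\sqrt M}.
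\end{equation}

\emph{Conclusion.} The map $w\mapsto\mathrm{Bias}(w)$ is affine. Applying Lemma~\ref{lem:self} to each $w_i$, and then using \eqref{eq:erm} and \eqref{eq:potential}, we obtain
\[
 \E|\mathrm{Bias}(\bar w^1)|\leq\frac1M\sum_{i=1}^M\E|\mathrm{Bias}(w_i)|\leq\frac{C}{\eta\sqrt M}+\frac4\eta\,\Prob(S>k).
\]
The same bound holds for the control arm.

Let $q:=\Prob(X\in R)$. Let $\hat q$ and $\hat z$ be the means of $\ind_R(X)$ and of $\ind_R(X)(T\bar w^1(X)-(1-T)\bar w^0(X))Y$ over the whole validation set. This set has at least $N/2$ observations and is independent of the weights. Therefore $\E|\hat q-q|\leq N^{-1/2}$ and
\[
 \E|\hat z-q\tau(R)|\leq\frac1\eta\sqrt{\frac2N}+\frac{C}{\eta\sqrt M}+\frac8\eta\,\Prob(S>k).
\]
Clipping moves $\hat z/\hat q$ towards $\tau(R)\in[-1,1]$, so $\hat q\,|\hat\tau(R)-\tau(R)|\leq|\hat z-\hat q\tau(R)|$. This also holds when $\hat q=0$. Since $|\hat\tau(R)-\tau(R)|\leq2$, it follows that
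\[
 q\,|\hat\tau(R)-\tau(R)|\leq|\hat z-q\tau(R)|+3|\hat q-q|.
\]
Finally, $N^{-1/2}\leq M^{-1/2}\leq\sqrt2\,(4^k\log d/N)^{1/10}$.
\end{proof}

The lower bounds use the following randomized trial $P_\rho$, for $0\leq\rho\leq1$. The features are uniform, $T$ is a fair coin, and $Y^t$ is Bernoulli with mean $(1+\rho(2t-1))/2$. The features, the treatment and the pair of potential outcomes are independent. Thus $\tau\equiv\rho$, and A1--A4 hold with $S=0$. With $\tilde t:=2t-1$ and $\tilde y:=2y-1$, the density of $(T,X,Y)$ with respect to the uniform law is
\begin{equation}\label{eq:trial}
 q_0(t,x,y)=1+\rho\,\tilde t\,\tilde y .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
For $k=\lfloor\frac18\log_2N\rfloor$, we have $4^k\log d/N\leq N^{-1/4}$. Markov's inequality gives $\Prob(S>k)\leq s/(k+1)\leq8s/\log_2N$. Theorem~\ref{thm:general}, applied to the root, bounds the risk by a constant times $N^{-1/40}+s/\log N$. The risk is also at most $2$. Since $s\geq1$, the upper bound follows.

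For the lower bound we use a random function, as in \citet{robins1997}. Put $K:=\lceil2\log_2N\rceil\leq d$, $\lambda:=\min(1,s/K)$ and $\rho:=\kappa\lambda$. Let the features be uniform, and draw $f$ uniformly among all $\{-1,1\}$-valued functions of the first $K$ features. Set $Y^0=Y^1=(1+f(X))/2$. With probability $\lambda$, an individual's treatment consults these $K$ features and is Bernoulli with mean $(1+\kappa f(X))/2$. Otherwise it is a fair coin. For every $f$, Example~\ref{ex:independent} shows that this law lies in $\cP^{\mathrm{av}}_s$. It has $\theta=0$.

Two of the $N$ observations agree in their first $K$ features with probability at most $\binom N22^{-K}\leq1/2$. Condition on feature vectors for which this does not happen. The values of $f$ at these vectors are independent fair signs, so the pairs $(T,Y)$ are independent with density \eqref{eq:trial}. The law of the sample under the prior is therefore within total variation distance $1/2$ of its law under $P_\rho$. Since $|\hat\theta|+|\hat\theta-\rho|\geq\rho$, the two risks of any estimator sum to at least $\rho/2$. Its maximal risk is thus at least $\rho/4$.
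\end{proof}

\subsection{Proofs of Lemma~\ref{lem:twothirds} and of Theorem~\ref{thm:cube}, Part 1}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:twothirds}]
Let $f_{\xi,U}$ and $g_{\zeta,U}$ be the coefficients of $f_\xi$ and $g^0_\zeta$ in the basis $(\chi_U)$. Put
\[
 \alpha_U:=\Prob(U\subseteq A_\xi),\quad\beta_U:=\Prob(U\subseteq B_\zeta),\quad u_U:=\E f_{\xi,U}^2,\quad v_U:=\E g_{\zeta,U}^2 .
\]
By Parseval's identity, $\sum_Uu_U\leq1$ and $\sum_Uv_U\leq1$. We have $p_U=\E f_{\xi,U}$, and $f_{\xi,U}=0$ unless $U\subseteq A_\xi$. The Cauchy--Schwarz inequality gives $p_U^2\leq\alpha_Uu_U$, and likewise $m_U^2\leq\beta_Uv_U$.

As $\xi$ and $\zeta$ are independent, $\alpha_U\beta_U=\Prob(U\subseteq A_\xi\cap B_\zeta)$. This proves the second claim, and it gives $\sum_U\alpha_U\beta_U=\E\,2^S$. H\"older's inequality with three equal exponents now yields
\[
 \sum_U|p_Um_U|^{2/3}\leq\sum_U(\alpha_U\beta_U)^{1/3}u_U^{1/3}v_U^{1/3}\leq\bigl(\E\,2^S\bigr)^{1/3}.\qedhere
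\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}, Part 1]
Constants may depend on $s$, $r$ and $\eta$. We may assume that $\log d/N$ is below a small constant, since otherwise $\hat\tau\equiv0$ suffices. Put $a:=2r+1$.

We first treat a constant effect $\tau\equiv\theta$, using $n:=\lfloor N\eta^{2r}/2\rfloor$ observations. The estimator combines double selection \citep{belloni2014} with a second-order correction of the type used by \citet{robins2008}.

\emph{An identity.} Let $y_U:=\E[Y\chi_U(X)]$. Unconfoundedness and $\tau\equiv\theta$ give
\[
 y_U=m_U+\theta p_U,\qquad \E[TY]=\sum_Up_Um_U+\theta\,\E T.
\]
For any family $\cU$ of subsets of $[d]$, put
\[
 \nu:=\E[TY]-\sum_{U\in\cU}p_Uy_U,\qquad\omega:=\E T-\sum_{U\in\cU}p_U^2 .
\]
Then
\begin{equation}\label{eq:identity}
 \nu=\theta\omega+\sum_{U\notin\cU}p_Um_U,\qquad\omega\geq\E[p(X)-p(X)^2]\geq\eta(1-\eta).
\end{equation}

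\emph{Selection.} Arrange the observations in pairs. For a pair consisting of $(T,X,Y)$ and a second observation with features $X'$, put $\psi_U:=\prod_{j\in U}(X_j-X'_j)$. By A3, these variables are orthogonal. They are bounded by $1$ in absolute value, and
\[
 \E[T\psi_U]=\sigma_Up_U,\qquad\E[Y\psi_U]=\sigma_Uy_U,\qquad\sigma_U:=\prod_{j\in U}\sigma_j .
\]
For $|U|\leq s$, the number $\sigma_U$ lies between a positive constant and $1$.

On the first half of the pairs, compute the means of $T$, $TY$, all $X_j$, and all $T\psi_U$ and $Y\psi_U$ with $|U|\leq s$. Let $\epsilon:=C_1\sqrt{\log d/n}$. For a large constant $C_1$, Hoeffding's inequality shows that all these means are within $\epsilon$ of their expectations, with probability at least $1-d^{-a}$. From now on, we condition on a first half for which this holds.

Let $\cU$ consist of the sets $U$ with $|U|\leq s$ for which the mean of $T\psi_U$ or of $Y\psi_U$ exceeds $2\epsilon$ in absolute value. Every selected set has $\max(|p_U|,|y_U|)\geq\epsilon$. As $\sum_Up_U^2\leq1$ and $\sum_Uy_U^2\leq1$, this gives $|\cU|\leq2/\epsilon^2$. Every other set of size at most $s$ has $|p_U|,|y_U|\leq C\epsilon$, and hence $|m_U|\leq C\epsilon$. By Lemma~\ref{lem:twothirds},
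\begin{equation}\label{eq:tail}
 \sum_{U\notin\cU}|p_Um_U|\leq(C\epsilon^2)^{1/3}\sum_U|p_Um_U|^{2/3}\leq C\epsilon^{2/3}.
\end{equation}
Clip the mean of each $X_j$ to $[\eta,1-\eta]$, and substitute it for $\pi_j$ to obtain estimates $\hat\sigma_U$. These are bounded below, and $|\sigma_U^2/\hat\sigma_U^2-1|\leq C\epsilon$, for $|U|\leq s$.

\emph{Estimating the selected terms.} Divide the second half into $L:=\lceil8a\log d\rceil$ blocks. Each block consists of two groups of $l$ pairs, where $l$ is of order $n/\log d$. In one block, let $\hat u$ be the vector of means of $T\psi_U$, $U\in\cU$, in the first group. Let $\hat v$ be the vector of means of $Y\psi_U$ in the second group. Put
\[
 Z:=\sum_{U\in\cU}\hat\sigma_U^{-2}\,\hat u_U\hat v_U .
\]
The two vectors are independent and $\sum_U|p_Uy_U|\leq1$, so $|\E Z-\sum_{U\in\cU}p_Uy_U|\leq C\epsilon$.

For any coefficients $c_U$, orthogonality gives $\E(T\sum_Uc_U\psi_U)^2\leq\sum_Uc_U^2$, and the same holds with $Y$ in place of $T$. So the covariance matrices of $\hat u$ and $\hat v$ have operator norm at most $1/l$. Their means have Euclidean norm at most $1$. Splitting each vector into its mean and its centered part gives
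\[
 \Var Z\leq C\left(\frac2l+\frac{|\cU|}{l^2}\right)\leq C\epsilon^2 .
\]
By Chebyshev's inequality, $Z$ is within $C\epsilon$ of $\sum_{U\in\cU}p_Uy_U$ with probability at least $3/4$. By Hoeffding's inequality, the median over the blocks has this accuracy with probability at least $1-e^{-L/8}\geq1-d^{-a}$. Replacing $Y$ by $T$ estimates $\sum_{U\in\cU}p_U^2$ in the same way.

We have thus obtained estimates $\hat\nu$ and $\hat\omega$ with errors at most $C\epsilon$. Put $\hat\theta:=\hat\nu/\max(\hat\omega,\eta(1-\eta))$. By \eqref{eq:identity} and \eqref{eq:tail}, with probability at least $1-3d^{-a}$,
\begin{equation}\label{eq:constant}
 |\hat\theta-\theta|\leq\Delta:=C(\log d/N)^{1/3}.
\end{equation}

\emph{Unknown modifiers.} Now let $\tau$ depend on a set $W^*$ of at most $r$ features. For $|W|\leq2r$, let $\hat\theta_W(x)$ be the above estimator, computed from the first $n$ observations with $X_W=x_W$ and from the features outside $W$. Set it to zero if there are fewer than $n$ such observations. Each of these nodes has probability at least $\eta^{2r}$, so a shortage has probability at most $e^{-cN}\leq d^{-a}$.

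Conditioning on $X_W=x_W$ preserves A1--A4 and the bound $S\leq s$. If $W\supseteq W^*$, it also makes the effect constant. There are at most $(2d+1)^{2r}$ nodes to consider. By \eqref{eq:constant} and a union bound, with probability at least $1-C/d$,
\[
 |\hat\theta_W(x)-\tau(x)|\leq\Delta\quad\text{for all $x$ and all $W\supseteq W^*$ with $|W|\leq2r$}.
\]
Following the pairwise comparison idea of \citet{goldenshluger2011}, define
\[
 \hat\tau(x):=\min_{|W|\leq r}\;\max_{|W'|\leq r}\;\hat\theta_{W\cup W'}(x).
\]
The choice $W=W^*$ shows that $\hat\tau(x)\leq\tau(x)+\Delta$. The choice $W'=W^*$ shows that $\hat\tau(x)\geq\tau(x)-\Delta$. Computing $\hat\tau(x)$ takes $Nd^{O(s+r)}$ operations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}, Part 2}\label{app:lower}

\begin{proof}
We hide the table of Section~\ref{sec:example} among the features and apply the usual second-moment method for mixtures; see, for example, \citet{collier2017}. Put
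\[
 K:=\left\lceil(192N/\log d)^{1/3}\right\rceil .
\]
The assumptions on $d$ give $K\geq6$ and $K^4\leq Cd^{2/3}$. We may take $N$ large. Choose $K^2$ disjoint groups of $g:=\lfloor(d-1)/K^2\rfloor$ features from $[d-1]$, and index the groups by $(a,b)\in[K]^2$. The prior picks one feature $j_{ab}$ from each group, uniformly and independently.

\emph{The confounded laws.} Let $X$ be uniform, and put $Z_{ab}:=2X_{j_{ab}}-1$. For $z\in\{-1,1\}^K$, let $\varphi(z):=\sin(K^{-1/2}\sum_iz_i)$. An individual draws a row $a$ and a column $b$, uniformly and independently. The treatment is Bernoulli with mean $(1+\kappa\varphi(Z_{a\cdot}))/2$. The common value of $Y^0$ and $Y^1$ is Bernoulli with mean $(1+\varphi(Z_{\cdot b}))/2$, generated with independent noise. This law lies in $\cP_{1,0}$. The density of $(T,X,Y)$ with respect to the uniform law is
\[
 q_j=(1+\kappa\tilde t\,G)(1+\tilde y\,H),\qquad G:=\frac1K\sum_a\varphi(Z_{a\cdot}),\qquad H:=\frac1K\sum_b\varphi(Z_{\cdot b}).
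\]

For uniform $z$, the addition formula for the sine gives $\E[\varphi(z)\mid z_1]=\gamma z_1$, where
\[
 \gamma:=\sin(K^{-1/2})\cos(K^{-1/2})^{K-1}.
\]
From $5u/6\leq\sin u\leq u$ and $\cos u\geq1-u^2/2$ on $[0,1]$, we get $1/(6K)\leq\gamma^2\leq1/K$. A row and a column share exactly one entry, so $\E[GH]=\gamma^2$. Also $\E G=\E H=0$. Put
\[
 \rho:=\kappa\gamma^2\geq c(\log d/N)^{1/3}.
\]
For fixed $(t,y)$, the mean of $q_j$ over $x$ is then exactly the density $q_0$ of the trial $P_\rho$ in \eqref{eq:trial}. Moreover $q_0\geq1/2$.

\emph{The second moment.} For two draws $j,j'$ from the prior, let $\Omega:=\{(a,b):j_{ab}=j'_{ab}\}$. Fix $(t,y)$. Then $q_j$ and $q_{j'}$ are the same function of two tables that agree on $\Omega$ and are otherwise independent. Their covariance over $x$ therefore equals $\Var(\E[q_j\mid Z_\Omega])$.

Flipping one entry of the table changes each of $G$ and $H$ by at most $2K^{-3/2}$. It thus changes $q_j$, and also $\E[q_j\mid Z_\Omega]$, by at most $8K^{-3/2}$. The Efron--Stein inequality bounds the variance of a function of $m$ independent signs by $m\delta^2/4$ if each flip changes it by at most $\delta$. So the covariance is at most $16|\Omega|/K^3$. Dividing by $q_0$ and averaging over $(t,y)$ gives
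\[
 0\leq\int\frac{q_jq_{j'}}{q_0}\leq1+\frac{32|\Omega|}{K^3},
\]
where the integral is with respect to the uniform law.

The size of $\Omega$ is binomial with parameters $K^2$ and $1/g$. Hence the $\chi^2$ divergence of the law of the sample under the prior from its law under $P_\rho$ satisfies
\[
 1+\chi^2=\E_{j,j'}\left(\int\frac{q_jq_{j'}}{q_0}\right)^N\leq\E\,e^{32N|\Omega|/K^3}\leq\exp\left(\frac{K^2}{g}\,e^{32N/K^3}\right).
\]
By the choice of $K$, we have $e^{32N/K^3}\leq d^{1/6}$ and $K^2/g\leq CK^4/d\leq Cd^{-1/3}$. So $\chi^2\leq\exp(Cd^{-1/6})-1$, which tends to zero uniformly in $d\geq N^2$. The total variation distance is at most $\frac12\sqrt{\chi^2}$.

\emph{Heterogeneity.} In both the prior and the trial, replace each $Y^t$ by $1-Y^t$ whenever $X_d=0$. This acts as a bijection on the observations, so the total variation distance does not change. The laws in the prior still have $Y^1=Y^0$. They also still have $S=1$, since no treatment rule consults feature $d$. The trial now has $\tau(x)=\rho(2x_d-1)$.

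Finally, the first pair of models shows that every estimator of $\theta$, or of any value $\tau(x)$, has maximal absolute risk at least $(1-o(1))\rho/2$ over $\cP_{1,0}\subseteq\cP_{s,r}$. For $\tau$, this is matched by Part~1 after clipping to $[-1,1]$. For $\theta$, it is matched by the sample mean of the clipped values $\hat\tau(X)$, which adds an expected error of at most $N^{-1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trees}}\label{app:trees}

\begin{proof}
Let $X$ be uniform, and put $Z_j:=2X_j-1$ and $\Sigma:=\sum_{j\leq K}Z_j$. Each individual draws $j\in[K]$ uniformly and is treated with probability $(1+\kappa Z_j)/2$. Set $Y^0=Y^1=\ind\{\Sigma>0\}$. This law lies in $\cP_{1,0}$, and $p(X)=1/2+\kappa\Sigma/(2K)$.

Since $Y$ is a non-decreasing function of $\Sigma$, we have $\Cov(\Sigma,Y\mid X\in R)\geq0$ for every node $R$. Therefore
\begin{equation}\label{eq:leaf}
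 D(R)=\frac{\Cov(T,Y\mid X\in R)}{\Var(T\mid X\in R)}\geq\frac{2\kappa}{K}\Cov(\Sigma,Y\mid X\in R)\geq0 .
\end{equation}

Fix a tree with at most $N$ leaves, and let $\Lambda$ be the leaf that contains $X$. The expected depth of $\Lambda$ equals its entropy in bits, so it is at most $\log_2N\leq K/12$. The variable $\E[\Sigma\mid\Lambda]$ is the sum of the signs $Z_j$, $j\leq K$, that are revealed along the path. These are martingale differences, so its variance is at most the expected depth.

By H\"older's inequality and $\E\Sigma^4\leq3K^2$, we have $\E|\Sigma|\geq\sqrt{K/3}$. Also $\Cov(\Sigma,Y)=\E|\Sigma|/2$ and $\Var Y\leq1/4$. The law of total covariance now gives
\[
 \E\Cov(\Sigma,Y\mid\Lambda)=\Cov(\Sigma,Y)-\Cov\bigl(\E[\Sigma\mid\Lambda],Y\bigr)\geq\frac12\sqrt{\frac K3}-\frac12\sqrt{\frac K{12}}=\frac12\sqrt{\frac K{12}}.
\]
Averaging \eqref{eq:leaf} over the leaves completes the proof.
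\end{proof}

\end{document}
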